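# Exact Thresholds for Convex Combinations of Relaxed Cocoercive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Pan showed that finitely many variational inequalities with Lipschitz relaxed cocoercive mappings and a common solution can be replaced by one inequality for a convex combination $D$. Their hypothesis makes every mapping strongly monotone. We determine how far it can be weakened. For given constants and weights, we find necessary and sufficient conditions for each of four properties to hold for all such families in all real Hilbert spaces: the replacement is valid on every closed convex set; it is valid on the whole space; $Dx=0$ can be solved with dimension-free complexity by evaluating the separate mappings; and it can be so solved by evaluating $D$ alone. The four conditions are different. For suitable constants there is a range of weights in which $D$ is a bi-Lipschitz homeomorphism and separate evaluations give linear convergence, while no randomized algorithm using only $D$ reduces the residual by any fixed factor at a cost independent of the dimension. For equal constants, the cost per digit at distance $\gamma$ from this range, on the solvable side, is $\exp(\Theta(\gamma^{-1/2}))$. For affine mappings we find the constant in the exponent.

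## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For a mapping $B:H\to H$, we write $\mathrm{VI}(C,B)$ for the set of $x^*\in C$ satisfying

$$\langle Bx^*,y-x^*\rangle\ge0,\quad\forall y\in C.$$

Thus $\mathrm{VI}(H,B)$ is the set of zeros of $B$.

**Definition 1.** Fix $N\ge2$, positive weights $\delta_i$ with $\sum_{i=1}^N\delta_i=1$, and positive constants $\mu_i,\nu_i,\omega_i$. A family $A_1,\dots,A_N:H\to H$ is *admissible* if each $A_i$ is $\omega_i$-Lipschitz and relaxed $(\mu_i,\nu_i)$-cocoercive:

$$\langle A_ix-A_iy,x-y\rangle\ge-\mu_i\|A_ix-A_iy\|^2+\nu_i\|x-y\|^2,\quad\forall x,y\in H.$$

We assume $\nu_i\le\mu_i\omega_i^2+\omega_i$, since otherwise no such mapping exists on a nonzero space. We put $D=\sum_i\delta_iA_i$.

Kangtunyakarn [1] used a convex combination of two inverse-strongly monotone mappings to treat two variational inequalities at once. In 2013, Che and Pan [2, Lemma 14] proved that

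$$\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\ne\emptyset\quad\Longrightarrow\quad\bigcap_{i=1}^N\mathrm{VI}(C,A_i)=\mathrm{VI}(C,D),\tag{1}$$

provided that $\nu_i>\mu_i\omega_i^2$ for every $i$. On this identity they built a version of Yamada's hybrid steepest descent method [3]. The mappings $A_i$ enter it only through a step

$$z_n=P_C(v_n-\alpha_nDv_n),\tag{2}$$

where $v_n$ is a semigroup average. Their hypothesis makes each $A_i$ strongly monotone; compare Saeidi [4].

Without that hypothesis, relaxed cocoercive mappings belong to the class now called semimonotone. Evens et al. [5] and Alcantara et al. [6] gave sufficient conditions for splitting methods to converge on sums of semimonotone operators. Alacaoglu et al. [7] solved $L$-Lipschitz, $\rho$-cohypomonotone problems by first-order methods when $\rho L<1$. Sufficient conditions for invertibility can also be obtained from the scaled relative graphs of Ryu et al. [8] and the homotopy arguments of Chaffey et al. [9]. For monotone problems, lower complexity bounds have been derived from the shape of the spectrum [10, 11].

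In this paper, we ask exactly when (1) remains true, and when it remains computationally useful. We associate with the constants and weights a planar set $K$ and three enlargements $M$, $\widehat K$, and $\operatorname{conv}K$. Theorem 10 gives the following answers, with each property required of all admissible families.

| Property | Exact condition |
|---|---|
| (1) holds for $C=H$ | $0\notin K$ |
| $D$ is onto; equivalently, $Dx=0$ has dimension-free complexity given the separate values $A_ix$ | $0\notin M$ |
| $Dx=0$ has dimension-free complexity given only the values $Dx$ | $0\notin\widehat K$ |
| (1) holds for every $C$ | $0\notin\operatorname{conv}K$ |

Theorems 11 and 12 make the third row quantitative. For example, let $\omega_i=1$, $\mu_i=4$, and $\nu_i=16/5$. The first two properties hold exactly when $\max_i\delta_i>5/9$, and the third exactly when $\max_i\delta_i>5/8$. With weights $(3/5,2/5)$, the combination therefore preserves the solution, but its values do not suffice to find it at a dimension-free cost. As $\max_i\delta_i$ decreases to $5/8$, the cost of using $D$ grows faster than every power of the inverse distance to this threshold, while the cost of using the separate mappings stays bounded.

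To our knowledge, this classification, the separation between the two kinds of evaluation, and the growth law are new. We use several known ideas: the convexity of scaled relative graphs in suitable coordinates [12], Wielandt's separation of spectra by circles [13], the potential theory of matrix iterations [14], and the reduction of general algorithms to Krylov methods [15, 16].

## 2. Preliminaries

**Definition 2.** A *separate query* at $x$ returns $(A_1x,\dots,A_Nx)$. A *combined query* returns $Dx$. An algorithm knows $H$, the constants, the weights, and a starting point $x_0$. It chooses its queries and output by arbitrary measurable, possibly randomized, rules.

For $0<\varepsilon<1$, let $n_{\rm sep}(\varepsilon)$ be the least number of separate queries that suffices, in every $H$ and for every admissible family, to return with probability at least $2/3$ a point satisfying

$$\|Dx\|\le\varepsilon\|Dx_0\|.$$

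Define $n_{\rm comb}(\varepsilon)$ in the same way for combined queries, and $n_{\rm aff}(\varepsilon)$ for combined queries and affine families. These numbers may be infinite.

The *scaled relative graph* [8] of $B$ is the set $\mathcal G(B)$ of all $z\in\mathbb C$ such that, for some $x\ne y$,

$$\operatorname{Re}z=\frac{\langle Bx-By,x-y\rangle}{\|x-y\|^2},\qquad |z|=\frac{\|Bx-By\|}{\|x-y\|}.$$

We call $B$ *$r$-expansive* if $\|Bx-By\|\ge r\|x-y\|$ for all $x,y$. If $\mathcal G(B)\subset S$ and $c$ is real, then $B-cI$ is $\operatorname{dist}(c,S)$-expansive.

Put $\Gamma(z)=(\operatorname{Re}z,|z|^2)$. A *region* is a nonempty compact set $S\subset\mathbb C$, symmetric about $\mathbb R$, for which $\Gamma(S)$ is convex. By this convexity, the condition $\mathcal G(B)\subset S$ is preserved by orthogonal direct sums. The *hull* $\widehat S$ is the union of $S$ and the bounded components of its complement.

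For regions $S_i$, let $S_1\oplus\dots\oplus S_N$ consist of the points $\sum_i a_i\pm\mathrm ib$, where $a_i+\mathrm ib_i\in S_i$, $b_i\ge0$, and

$$\max\Big\{0,\,2\max_i b_i-\sum_i b_i\Big\}\le b\le\sum_i b_i.\tag{3}$$

These are the polygon inequalities. They describe the possible lengths of a sum of vectors of lengths $b_i$ in any dimension at least two. We define

$$K_i=\delta_i\{z:|z|\le\omega_i,\ \operatorname{Re}z+\mu_i|z|^2\ge\nu_i\},$$

$$K=K_1\oplus\dots\oplus K_N,\qquad M=\widehat K_1\oplus\dots\oplus\widehat K_N,$$

and put

$$W=\sum_i\delta_i\omega_i,\qquad m_i=\max\{\nu_i-\mu_i\omega_i^2,-\omega_i\}.$$

A family is admissible exactly when $\mathcal G(\delta_iA_i)\subset K_i$ for every $i$. Each $K_i$ is a region. It lies in the half-plane $\operatorname{Re}z\ge\delta_im_i$ and contains the part of the circle $|z|=\delta_i\omega_i$ in that half-plane.

If $m_i=-\omega_i$, then $\widehat K_i$ is the disc $|z|\le\delta_i\omega_i$. Otherwise the complement of $K_i$ is the union of the exterior of this disc and an open disc meeting that exterior, so $\widehat K_i=K_i$. In both cases $\widehat K_i$ is a region.

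For examples we use the quaternions $Q=\mathbb R^4$, identifying $q\in Q$ with left multiplication by $q$. Its adjoint is $\bar q$, and $\mathcal G(q)=\{z,\bar z\}$, where $\operatorname{Re}z=\operatorname{Re}q$ and $|z|=|q|$. For a real polynomial $P$, we have $\|P(q)x\|=|P(z)|\|x\|$.

We need three known lemmas. The *conformal radius* of a simply connected domain $\Omega\subsetneq\mathbb C$ at $a$ is $|f'(0)|$, where $f$ maps the unit disc conformally onto $\Omega$ and $f(0)=a$.

**Lemma 3** (see [17, Chapter 1]).

(i) *A univalent function on the unit disc with $f(0)=0$ and $f'(0)=1$ covers the disc $|z|<1/4$ and satisfies $|f(z)|\le|z|/(1-|z|)^2$.*

(ii) *The conformal radius at $a$ lies between $\operatorname{dist}(a,\partial\Omega)$ and $4\operatorname{dist}(a,\partial\Omega)$.*

(iii) *Let $\Omega_k,\Omega\subsetneq\mathbb C$ be simply connected domains containing $0$. Suppose that every point of $\Omega$ has a neighborhood eventually contained in $\Omega_k$, and every point of $\partial\Omega$ is a limit of points $z_k\in\partial\Omega_k$. Then the conformal radii at $0$ converge to that of $\Omega$.*

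**Lemma 4** (see [14, 18]). *Let $S$ be compact, connected, symmetric about $\mathbb R$, and not a point. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\widehat S$, with $\Psi(w)=\kappa w+O(1)$ at infinity and $\kappa>0$. Every polynomial $P$ of degree at most $n$ satisfies*

$$|P(\Psi(w))|\le|w|^n\max_S|P|.$$

*The Faber polynomials $F_n$ are real, have degree $n$, and satisfy $F_n(\Psi(w))/w^n\to1$ locally uniformly in $|w|>1$.*

Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $P(0)=1$, and put $E_n(S)=\inf_{P\in\mathcal P_n}\max_S|P|$.

**Lemma 5** (compare [19]). *For nonempty compact $S$, there are finitely many $z_k\in S$ and weights $\lambda_k\ge0$ with sum $1$ such that*

$$\sum_k\lambda_k|P(z_k)|^2\ge E_n(S)^2,\quad\forall P\in\mathcal P_n.$$

Indeed, the minimax theorem gives a probability measure with this property. Only finitely many of its moments are involved, so Carathéodory's theorem gives a finitely supported one.

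## 3. Main Results

We begin with four technical lemmas. The first two describe the geometry, the third supplies the algorithms, and the fourth supplies the lower bounds.

**Lemma 6.** *Let $S_1,\dots,S_N$ be regions and $S=S_1\oplus\dots\oplus S_N$.*

(i) *If $\mathcal G(B_i)\subset S_i$ for every $i$, then $\mathcal G(\sum_iB_i)\subset S$.*

(ii) *For every $z\in S$, there are quaternions $q_i$ with $\mathcal G(q_i)\subset S_i$ and $\mathcal G(\sum_iq_i)=\{z,\bar z\}$.*

(iii) *The set $S$ is a region.*

(iv) *A region that meets $\mathbb R$ is connected. If its smallest and largest real points are $\alpha$ and $\beta$, its hull meets $\mathbb R$ in $[\alpha,\beta]$.*

*Proof.* For (i), decompose each $(B_ix-B_iy)/\|x-y\|$ into components parallel and orthogonal to $x-y$. The parallel components add, and the orthogonal components obey (3). For (ii), realize (3) by purely imaginary quaternions of lengths $b_i$, and add the real parts $a_i$.

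For (iii), compactness and symmetry are clear. Realize $z,z'\in S$ by quaternions $q_i,q_i'$, and let $B_i=\operatorname{diag}(q_i,q_i')$ on $Q^2$. Then $\mathcal G(B_i)\subset S_i$. Applying (i) to the points $(\sqrt\lambda,\sqrt{1-\lambda})$ and $0$ gives

$$\lambda\Gamma(z)+(1-\lambda)\Gamma(z')\in\Gamma(S).$$

For (iv), the upper and lower halves of the region are homeomorphic to a convex set, and they meet. The circle with diameter $[\alpha,\beta]$ has equation $|z|^2=(\alpha+\beta)\operatorname{Re}z-\alpha\beta$. Its image under $\Gamma$ is the segment from $\Gamma(\alpha)$ to $\Gamma(\beta)$, so the circle lies in the region. Hence $[\alpha,\beta]$ lies in the hull. Every other real point is joined to infinity by a ray avoiding the region. □

Since $W\in K\subset\{|z|\le W\}$, we obtain

$$0\notin\widehat K\iff K\cap(-\infty,0]=\emptyset,\qquad
0\notin\operatorname{conv}K\iff\sum_i\delta_im_i>0.\tag{4}$$

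The next lemma shows that, outside the strongly monotone range, the condition $0\notin M$ forces one mapping to dominate the sum of all the others.

**Lemma 7.** *Suppose that $0\in\operatorname{conv}K$ and $0\notin M$. There are an index $j$, a real number $c\notin\widehat K_j$, and numbers $0\le r'<r$ such that, for every admissible family, $E=\delta_jA_j-cI$ is $r$-expansive and $D-E$ is $r'$-Lipschitz.*

*Proof.* By (4), we can choose $z_i=a_i+\mathrm ib_i\in K_i$ with $b_i\ge0$ and $\sum_i a_i=0$. Since $0\notin K$, (3) gives an index $j$ with $b_j>\sum_{i\ne j}b_i$.

The regions $\widehat K_j$ and $S=-\bigoplus_{i\ne j}\widehat K_i$ are disjoint, since a common point would give $0\in M$ by Lemma 6(i)–(ii). Strict separation of their images under $\Gamma$ gives a function

$$z\longmapsto\alpha|z|^2+\beta\operatorname{Re}z+\beta_0$$

that is positive on $\widehat K_j$ and negative on $S$. The point $-\sum_{i\ne j}z_i\in S$ has the same real part as $z_j$ and a smaller modulus. Therefore $\alpha>0$.

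Put $c=-\beta/(2\alpha)$. Completing the square gives

$$r':=\max_{z\in S}|z-c|<\min_{z\in\widehat K_j}|z-c|=:r.$$

Since $D-E=\sum_{i\ne j}\delta_iA_i+cI$, the conclusion follows from Lemma 6(i). □

Consider mappings whose values at a point are determined by one query there. A *halving procedure of cost $T$* for such a mapping $E$ receives $y\in H$ and an already queried point $x$. Using at most $T$ further queries, it deterministically returns a queried point $x'$ with

$$\|Ex'-y\|\le\tfrac12\|Ex-y\|.$$

**Lemma 8.**

(i) *Let $E$ be $r$-expansive, $r>0$, with a halving procedure of cost $T$. If $E'-E$ is $\theta r$-Lipschitz, where $0\le\theta<1$, then $E'$ has a halving procedure of cost*

$$\left\lceil\frac2{1-\theta}\right\rceil\left\lceil\log_2\frac4{1-\theta}\right\rceil T.$$

*If $\theta\le1/8$, cost $2T$ suffices.*

(ii) *Let $\mathcal G(B)\subset S\subset\{|z|\le W\}$, with $S$ compact, and let $c\in\mathbb R$. If $(-\infty,c]$ or $[c,\infty)$ avoids $S$, then $B-cI$ has a halving procedure whose cost depends only on $S,W,c$. If $(-\infty,0]$ avoids $S$, the cost for $B$ is at most $2e^{6\ell}$, where*

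$$\ell=\int_0^{2W}\frac{ds}{\operatorname{dist}(-s,S)}.$$

*Proof.* (i) Put $G=E'-E$ and $R=\|E'x-y\|$. Apply the procedure for $E$ successively $k$ times with the fixed right side $y-Gx$. The result satisfies

$$\|Ex'+Gx-y\|\le2^{-k}R,\qquad r\|x'-x\|\le(1+2^{-k})R.$$

Consequently,

$$\|E'x'-y\|\le\big(2^{-k}+\theta(1+2^{-k})\big)R.$$

If $2^{-k}\le(1-\theta)/4$, the factor is at most $(1+\theta)/2$, and $\lceil2/(1-\theta)\rceil$ repetitions suffice. If $\theta\le1/8$ and $k=1$, it is at most $11/16$, whose square is less than $1/2$.

(ii) If $|c|\ge2W$, take $x'=x+(Bx-cx-y)/c$. The new residual is $Bx'-Bx$, so this is a halving procedure of cost $1$.

Otherwise, move from $-2W$ or $2W$ to $c$ along the given ray. By (i), moving from $a$ by at most $\operatorname{dist}(a,S)/8$ at most doubles the cost. Finitely many moves suffice, because the ray has positive distance from $S$.

The distance function is $1$-Lipschitz. Thus, on the way from $-2W$ to $0$, every move of full length contributes at least $\log(9/8)$ to $\ell$. The final cost is at most $2^{1+\ell/\log(9/8)}\le2e^{6\ell}$. □

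The following is a form of the Krylov reduction of [15, 16]. We include a proof because we need several nonsymmetric matrices.

**Lemma 9.** *Let $B_1,\dots,B_J$ be linear mappings on $\mathbb R^p$, and let $b_1,\dots,b_J\in\mathbb R^p$. Let $\mathcal K_n$ be the span of all products of fewer than $n$ of the $B_i$ applied to the vectors $b_j$, with $\mathcal K_0=\{0\}$. Put*

$$R_n=\min_{x\in\mathcal K_n}\Big\|\sum_i(B_ix-b_i)\Big\|.$$

*For every $\xi\in(0,1)$ and every randomized algorithm with $n$ queries, there are $m$ and an orthogonal mapping $O$ of $\mathbb R^p\otimes\mathbb R^m$ with the following property. If a query returns all the values*

$$G_i(x)=O\big((B_i\otimes I)O^{\mathsf T}x-b_i\otimes e_1\big),\tag{5}$$

*then the output satisfies $\|\sum_iG_i(x)\|\ge(1-\xi)R_n$ with probability at least $1-\xi$.*

*Proof.* Take $m>1+p(n+1)/\xi^2$ and fix the random seed of the algorithm. We generate a Haar distributed $O$ by revealing it on increasing subspaces $V_k$, starting with $V_0=\{0\}$. Conditional on what has been revealed on $V_k$, the rest of $O$ is a uniformly distributed isometry from $V_k^\perp$ onto $(OV_k)^\perp$.

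Suppose that the first $k-1$ answers have been determined. They determine the query $x_k$. Choose a unit vector $u_k\perp OV_{k-1}$ with $x_k\in OV_{k-1}+\mathbb Ru_k$. The vector $O^{\mathsf T}u_k$ is conditionally uniform on the unit sphere of $V_{k-1}^\perp$. We generate it by projecting a new independent standard Gaussian vector $g_k$ onto that subspace and normalizing. Then

$$O^{\mathsf T}x_k\in V_k':=V_{k-1}+\mathbb Rg_k.$$

Now reveal $O$ on

$$V_k=V_k'+\sum_i(B_i\otimes I)V_k'+\operatorname{span}\{b_i\otimes e_1:1\le i\le J\}.$$

This determines the $k$th answer. Treat the output as $x_{n+1}$.

Each $g_k$ consists of $p$ Gaussian blocks in $\mathbb R^m$. Let $Y$ be the span of all $p(n+1)$ blocks. Induction gives

$$V_k\subset(\mathcal K_k\otimes e_1)+(\mathbb R^p\otimes Y).$$

In particular, the revealed subspaces are proper, and $O^{\mathsf T}x_{n+1}$ belongs to $(\mathcal K_n\otimes e_1)+(\mathbb R^p\otimes Y)$. Projecting $O^{\mathsf T}\sum_iG_i(x_{n+1})$ onto $\mathbb R^p\otimes Y^\perp$ yields

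$$\Big\|\sum_iG_i(x_{n+1})\Big\|\ge R_n\big(1-\|P_Ye_1\|^2\big)^{1/2}.$$

Since $\mathbb E\|P_Ye_1\|^2=p(n+1)/m\le\xi^2$, Markov's inequality proves the assertion for random $O$. Averaging also over the seed gives one fixed $O$ for which it holds. □

**Theorem 10.** *Fix the constants and weights of Definition 1.*

(a) *Implication (1) holds for all $H$, all admissible families, and all $C$ if and only if $0\notin\operatorname{conv}K$, that is,*

$$\sum_i\delta_i\max\{\nu_i-\mu_i\omega_i^2,-\omega_i\}>0.$$

(b) *Implication (1) holds with $C=H$ for all $H$ and all admissible families if and only if $0\notin K$.*

(c) *If $0\notin M$, then $D$ is always a bi-Lipschitz homeomorphism of $H$, and $n_{\rm sep}(\varepsilon)=O(\log(2/\varepsilon))$. If $0\in M$, then some admissible family has $D$ not onto, and $n_{\rm sep}(\varepsilon)=\infty$ for every $\varepsilon\in(0,1)$.*

(d) *If $0\notin\widehat K$, then $n_{\rm comb}(\varepsilon)=O(\log(2/\varepsilon))$. If $0\in\widehat K$, then $n_{\rm comb}(\varepsilon)=\infty$ for every $\varepsilon\in(0,1)$.*

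*The upper bounds are deterministic, with implied constants depending only on the fixed data. The complexity lower bounds hold already for affine families in finite dimensions growing with the number of queries. If $0\notin K$, the families used in (d) have a common zero.*

*Proof.* The argument has five steps.

*Step 1. We prove (a).*

If $\sum_i\delta_im_i>0$, then $D$ is strongly monotone. Thus $\mathrm{VI}(C,D)$ has at most one point. It contains every common solution, which proves (1).

Otherwise, there are complex numbers $u_i$, not all zero, with

$$|u_i|\le\omega_i,\qquad\operatorname{Re}u_i\ge m_i,\qquad\sum_i\delta_iu_i=0.$$

To see this, first choose real $u_i\in[m_i,\omega_i]$ with weighted sum zero. If all of them vanish, replace $u_1,u_2$ by $\mathrm i\eta/\delta_1,-\mathrm i\eta/\delta_2$ with small $\eta>0$.

Take $H=Q$, let $C=\operatorname{span}\{1,\mathrm i\}$, and let $A_i$ be the quaternion

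$$u_i+\mathrm j\sqrt{\omega_i^2-|u_i|^2}.$$

It has modulus $\omega_i$ and real part at least $m_i$, so the family is admissible. Since $\mathrm jC\perp C$, we have $\mathrm{VI}(C,A_i)=\{x\in C:u_ix=0\}$. These sets intersect in $\{0\}$, whereas $\mathrm{VI}(C,D)=C$.

*Step 2. We prove (b).*

If $0\notin K$, Lemma 6(i) shows that $D$ is $\operatorname{dist}(0,K)$-expansive. It has at most one zero, which proves (1). If $0\in K$, Lemma 6(ii) gives admissible quaternions $A_i$ with $D=0$. None of them is zero, since $\nu_i>0$. Their only common zero is $0$, so (1) fails.

*Step 3. We prove the positive assertions in (c) and (d).*

If $0\notin\widehat K$, then (4) and Lemma 8(ii) give a halving procedure for $D$ with combined queries. Iterating it proves the upper bound in (d).

Suppose that $0\notin M$. If $0\notin\operatorname{conv}K$, the same procedure applies. Otherwise take $j,c,E$ from Lemma 7. Since $c\notin\widehat K_j$, Lemma 6(iv) shows that one of the real rays from $c$ avoids $K_j$. Lemma 8(ii) gives a halving procedure for $E$, and Lemma 8(i) then gives one for $D$, using separate queries.

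In either case, iteration produces $Dx_k\to y$ for any prescribed $y$. Since $0\notin K$, the mapping $D$ is expansive with a positive constant. Hence $(x_k)$ is Cauchy, and its limit solves $Dx=y$.

*Step 4. We prove the negative assertions in (c).*

Suppose that $0\in M$. Choose quaternions $q_i$ with $\mathcal G(q_i)\subset\widehat K_i$ and $\sum_iq_i=0$. Put $r_i=\delta_i\omega_i$ and $s_i=(r_i^2-|q_i|^2)^{1/2}$.

On $\ell^2(Q)$, let $B_i$ act coordinatewise by $q_i$ if $m_i>-\omega_i$. If $m_i=-\omega_i$, put

$$B_i(y_0,y_1,\dots)=(q_iy_0,\ s_iy_0,\ r_iy_1,\ r_iy_2,\dots).$$

In the second case, $B_i/r_i$ is an isometry and $K_i$ contains the circle $|z|=r_i$. Thus $A_i=B_i/\delta_i$ is an admissible family. The zeroth coordinate of $Dy$ always vanishes, so $D$ is not onto.

For a budget of $n\ge1$ queries, work instead on $Q^{n+2}$ and replace the second formula by

$$B_iy=(q_iy_0-s_iy_{n+1},\ s_iy_0+\bar q_iy_{n+1},\ r_iy_1,\dots,r_iy_n).$$

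Again $B_i/r_i$ is an isometry. Take $b_1=(1,0,\dots,0)$ and $b_i=0$ for $i>1$. Every $y\in\mathcal K_n$ has $y_{n+1}=0$, so the zeroth coordinate of $\sum_i(B_iy-b_i)$ equals $-1$. Therefore $R_n=1$.

The mappings $G_i/\delta_i$ in (5) are admissible, and their combination has $\|D0\|=1$. Lemma 9, with $x_0=0$ and $\xi<\min\{1-\varepsilon,1/2\}$, shows that $n$ queries do not suffice.

*Step 5. We prove the negative assertion in (d).*

Apply Lemma 5 to $K$, and realize each $z_k$ by quaternions $q_{ik}$ as in Lemma 6(ii). Put

$$B_i=\operatorname{diag}(q_{ik})_k,\qquad B=\sum_iB_i,\qquad b=(\sqrt{\lambda_k})_k.$$

Choose vectors $b_i$ with sum $b$. If $0\notin K$, choose $b_i=B_iB^{-1}b$. The mappings $x\mapsto(B_ix-b_i)/\delta_i$ are admissible, and in the latter case they have the common zero $B^{-1}b$. The transformation (5) preserves both properties.

Apply Lemma 9 with $J=1$ to $(B,b)$. Here $\|b\|=1$ and

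$$R_n^2=\inf_{P\in\mathcal P_n}\|P(B)b\|^2
=\inf_{P\in\mathcal P_n}\sum_k\lambda_k|P(z_k)|^2\ge E_n(K)^2.$$

Since $\xi$ is arbitrary,

$$n_{\rm aff}(\varepsilon)\le n\quad\Longrightarrow\quad E_n(K)\le\varepsilon.\tag{6}$$

If $0\in\widehat K$, the maximum principle gives $E_n(K)=1$ for every $n$. Hence $n_{\rm comb}(\varepsilon)\ge n_{\rm aff}(\varepsilon)=\infty$. □

We next estimate the cost of combined queries when it is finite but strong monotonicity is not guaranteed. Suppose that $0\in\operatorname{conv}K\setminus\widehat K$, and put

$$d(s)=\operatorname{dist}(-s,K),\qquad\ell=\int_0^{2W}\frac{ds}{d(s)}.$$

The set $K$ is connected and contains both $W$ and a point with nonpositive real part. Let $\Psi$ be its map from Lemma 4. By symmetry, $\Psi$ maps $(1,\infty)$ onto $(W,\infty)$ and $(-\infty,-1)$ onto the real ray to the left of $\widehat K\cap\mathbb R$. Define $g>0$ by

$$\Psi(-e^g)=0.$$

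Thus $g$ is the value at $0$ of the Green function of $\mathbb C\setminus\widehat K$ with pole at infinity.

**Theorem 11.** *If $0\in\operatorname{conv}K\setminus\widehat K$, then for every $\varepsilon\in(0,1)$,*

$$\frac{e^{\ell/2}}4\log\frac1\varepsilon
\le\frac1g\log\frac1\varepsilon
\le n_{\rm aff}(\varepsilon)
\le n_{\rm comb}(\varepsilon)
\le1+2e^{6\ell}\left\lceil\log_2\frac1\varepsilon\right\rceil.\tag{7}$$

*Moreover, $n_{\rm aff}(\varepsilon)/\log(1/\varepsilon)\to1/g$ as $\varepsilon\to0$.*

*Proof.* The last inequality is Lemma 8(ii). Lemma 4 gives $E_n(K)\ge e^{-ng}$, so (6) gives the second inequality. Two assertions remain.

*Step 1. We compare $g$ with $\ell$.*

Let $\Omega=\mathbb C\setminus(\widehat K\cup[W,\infty))$. The function

$$u(z)=-\frac{(w+1)^2}{w},\qquad w=\Psi^{-1}(z),$$

maps $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$. The latter domain has conformal radius $4u$ at $u>0$. If $R(s)$ is the conformal radius of $\Omega$ at $-s$, a change of variables and Lemma 3(ii) give

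$$\log\frac{u(-2W)}{u(0)}=4\int_0^{2W}\frac{ds}{R(s)},\qquad d(s)\le R(s)\le4d(s).\tag{8}$$

We also have

$$u(0)=4\sinh^2(g/2),\qquad\tfrac12\le u(-2W)\le12.\tag{9}$$

For the lower bound in (9), the Schwarz lemma on $\{|z|>W\}$ gives $|\Psi^{-1}(-2W)|\ge2$. For the upper bound, apply Lemma 3(i) to $\zeta\mapsto\kappa/(\Psi(1/\zeta)-W)$. Since $K$ contains a point at distance at least $W$ from $W$, the covering assertion gives $\kappa\ge W/4$. The growth estimate gives $3W\ge\kappa u(-2W)$.

It follows from (8) and (9) that $g^2\le12e^{-\ell}$. This proves the first inequality in (7).

*Step 2. We attain the rate $g$ for affine families.*

Let $B$ be the complexification of the linear part of $D$. For every unit vector $v$, convexity gives

$$(\operatorname{Re}\langle Bv,v\rangle,\|Bv\|^2)\in\Gamma(K).$$

This point is within $(1+W+|z|)\|(B-zI)v\|$ of $\Gamma(z)$. Hence, for $z\notin K$,

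$$\|(B-zI)v\|\ge\frac{\operatorname{dist}(\Gamma(z),\Gamma(K))}{1+W+|z|}>0.$$

Every boundary point of the spectrum is an approximate eigenvalue. The connected unbounded set $\mathbb C\setminus\widehat K$ therefore lies in the resolvent set. On its compact subsets the resolvent is bounded uniformly over all affine admissible families.

Fix $0<g'<g$ and, for large $n$, put $P_n=F_n/F_n(0)$. Cauchy's formula on the curve $\Psi(\{|w|=e^{g'}\})$ and Lemma 4 give

$$\|P_n(B)\|\le C_0e^{-n(g-g')},$$

where $C_0$ depends only on $K$ and $g'$.

Write $P_n(z)=1-zp(z)$. The point $x=x_0-p(B)Dx_0$ satisfies $Dx=P_n(B)Dx_0$. It can be computed with $n$ queries, because $Bv=D(x_0+v)-Dx_0$ for $v\in H$. Thus the upper limit of $n_{\rm aff}(\varepsilon)/\log(1/\varepsilon)$ is at most $1/(g-g')$. Let $g'\to0$. □

For equal constants, the thresholds and the growth of the cost can be computed.

**Theorem 12.** *Suppose that $(\mu_i,\nu_i,\omega_i)=(\mu,\nu,\omega)$ for every $i$, with $\mu\omega^2-\omega<\nu\le\mu\omega^2$. Put*

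$$\rho=\mu\omega-\frac\nu\omega,\qquad h=\sqrt{1-\rho^2},\qquad
\tau=\frac\nu{\mu\omega^2},\qquad t=\frac1{\max_i\delta_i}-1.$$

*Then $0\in\operatorname{conv}K$, $M=K$, and the following statements hold.*

(i) *We have $0\notin K$ if and only if $t<\tau$. In that case,*

$$n_{\rm sep}(\varepsilon)\le\frac{C_0}{\tau-t}\log\frac2{\tau-t}\log\frac2\varepsilon,$$

*where $C_0$ depends only on $\mu\omega$ and $\nu/\omega$.*

(ii) *We have $0\notin\widehat K$ if and only if $t<\min\{\tau,h\}$.*

(iii) *Fix constants with $h<\tau$. As $t\uparrow h$, uniformly in $N$ and the remaining weights,*

$$\log\frac1g\sim\pi^2\sqrt{\frac{h}{2(h-t)}}.\tag{10}$$

*For $t<h$ sufficiently close to $h$ and all $0<\varepsilon\le1/2$,*

$$g^{-1}\log(1/\varepsilon)\le n_{\rm comb}(\varepsilon)\le g^{-4}\log(1/\varepsilon).$$

*Proof.* Since $m_i=-\rho\omega\in(-\omega,0]$, we have $0\in\operatorname{conv}K$ and $M=K$.

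Rescale so that $\omega=1$, and let $\delta_1$ be the largest weight. We also divide $K$ and $W$ by $\delta_1$, which changes neither $g$ nor $\ell$. Put

$$\varphi(z)=\operatorname{Re}z+\mu|z|^2-\nu,\qquad L=\{|z|\le1,\ \varphi(z)\ge0\},\qquad v=-\rho+\mathrm ih.$$

The set $L$ lies in $\operatorname{Re}z\ge-\rho$ and contains every unit vector in that half-plane, including $v$. With $L'=\bigoplus_{i>1}(\delta_i/\delta_1)L$, we have

$$K=L\oplus L',\qquad -tL\subset-L'\subset Z_t:=\{w:|w|\le t,\ \operatorname{Re}w\le\rho t\}.$$

By (3) and symmetry, $d(s)=\operatorname{dist}(L,-s-L')$.

*Step 1. We prove (i).*

On $Z_t$,

$$\varphi\le\rho t+\mu t^2-\nu=-\mu(\tau-t)(1+t),\tag{11}$$

with equality at $-tv$. If $t<\tau$, it follows that $L\cap(-L')=\emptyset$, so $0\notin K$. If $\tau\le t\le1$, then $-tv\in L\cap(-L')$. If $t>1$, every weight is less than $1/2$; since $\mathrm i\in L$, (3) again gives $0\in K$.

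For $t<\tau$, put $E=A_1+I/(2\mu)$ and $r^2=\tau+1/(4\mu^2)$. The identity

$$\left|z+\frac1{2\mu}\right|^2=r^2+\frac{\varphi(z)}\mu$$

and (11) show that $E$ is $r$-expansive and $D/\delta_1-E$ is $\theta r$-Lipschitz, where $\theta^2=1-(\tau-t)(1+t)/r^2$. In particular, $1-\theta\ge(\tau-t)/(2r^2)$.

The convex function $\varphi$ is negative at $0$ and $-1$, so $L$ avoids $(-\infty,0]$. Both parts of Lemma 8 now give the stated bound.

*Step 2. We prove (ii).*

By (i), we may assume $t<\tau\le1$. If $t\ge h$, then $w=-\sqrt{t^2-h^2}-\mathrm ih$ has modulus $t$ and real part at least $-\rho t$. Thus $w\in tL$, and $v+w$ is a nonpositive real point of $K$.

Now let $t\le h$, and suppose that $z\in L\cap(-s+Z_t)$ for some $s\ge0$. If $\operatorname{Re}z\ge0$, then $z\in Z_t$, contrary to (11). Therefore $z$ lies in the rectangle $[-\rho,0]+\mathrm i[-t,t]$. At its corners,

$$\varphi(\pm\mathrm it)<0,\qquad\varphi(-\rho\pm\mathrm it)=\mu(t^2-h^2)\le0.$$

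Strict convexity of $\varphi$ forces $t=h$ and $z\in\{v,\bar v\}$, and then $s=\rho$. In particular, $K$ avoids $(-\infty,0]$ when $t<h$. Assertion (ii) follows from (4).

*Step 3. We compute $\ell$ as $t\uparrow h<\tau$.*

The inequality $h<\tau=1-\rho/\mu$ implies $\rho>0$ and $\mu\rho>1+h$. Thus $2\mu s\ge1$ for $s$ near $\rho$. For such $s$ and every $z\in L$,

$$|z+s|^2\ge(1-2\mu s)|z|^2+2\nu s+s^2\ge1-2\rho s+s^2=|v+s|^2.$$

Hence $d(s)\ge|v+s|-t$. The unit vector $-(v+s)/|v+s|$ is close to $-\mathrm i$ and so belongs to $L$. This gives equality on a fixed neighborhood of $\rho$:

$$d(s)=\sqrt{h^2+(s-\rho)^2}-t.\tag{12}$$

The distance is attained at $-s+d(s)(v+s)/|v+s|$ and at its conjugate.

Outside any neighborhood of $\rho$, the function $d$ is bounded below uniformly on the interval of integration. Indeed, $2W\le4$, and $d(s)\ge\operatorname{dist}(L,-s+Z_h)$, which is continuous and, by Step 2, positive for $s\ge0$, $s\ne\rho$. For a fixed small $a>0$, we conclude that

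$$\ell=\int_{-a}^{a}\frac{\sqrt{h^2+y^2}+t}{y^2+h^2-t^2}\,dy+O(1)
\sim\pi\sqrt{\frac{2h}{h-t}}.\tag{13}$$

*Step 4. We compute $g$.*

Consider any sequence of weights and points for which $t\uparrow h$ and $s\to\rho$. By (12), for each fixed real $y$,

$$\frac{d(s-yd(s))}{d(s)}\to1.$$

The open disc with center $-s+yd(s)$ and radius $d(s-yd(s))$ lies in $\Omega$. By Step 3, its boundary meets $\partial\Omega$ in two directions tending to $\pm\mathrm i$. Thus the domains $(\Omega+s)/d(s)$ converge, in the sense of Lemma 3(iii), to the strip $|\operatorname{Im}z|<1$.

This strip has conformal radius $4/\pi$ at $0$. Therefore $R(s)/d(s)\to4/\pi$. Outside a neighborhood of $\rho$, the integral in (8) stays bounded. Equations (8) and (9) give

$$\log\frac1g\sim\frac\pi2\ell,$$

and (13) proves (10). Finally, $e^{6\ell}=g^{-12/\pi+o(1)}$ and $12/\pi<4$. The last assertion follows from (7). □

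**Remark 13.** In Theorem 10, the conditions satisfy (a) ⇒ (d) ⇒ (c) ⇒ (b), and no implication can be reversed. In Theorem 12, small $t$ separates (d) from (a), and $h\le t<\tau$ separates (c) from (d). The latter range is nonempty whenever $\mu\omega\rho>1+h$, so it occurs for arbitrarily small $\rho>0$. To separate (b) from (c), take equal constants with $\rho\ge1$. Then each $\widehat K_i$ contains $0$, but $0\notin K$ for small $t$.

**Remark 14.** Take $C=H$ and let the other data in the scheme of [2] be chosen independently of the $A_i$. By (2), that scheme uses only combined queries, so our lower bounds apply for every choice of its control sequences.

The upper bound in Theorem 10(d) also reaches beyond the condition of [7], which for Lipschitz constant $W$ excludes the open disc with diameter $[-W,0]$ from $\mathcal G(D)$. By (12), $K$ enters this disc when $h<\tau$ and $t$ is close to $h$.

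Our complexity results concern $C=H$ and bounds uniform in the dimension. The constant in (10) is exact for affine families. For nonlinear families we have determined the exponent only within a factor of $12/\pi$.

## References

[1] A. Kangtunyakarn, "A new iterative scheme for fixed point problems of infinite family of $\kappa_i$-pseudo contractive mappings, equilibrium problem, variational inequality problems," *Journal of Global Optimization*, vol. 56, 2013.

[2] H. Che and X. Pan, "A viscosity hybrid steepest descent method for equilibrium problems, variational inequality problems, and fixed point problems of infinite family of strictly pseudocontractive mappings and nonexpansive semigroup," *Abstract and Applied Analysis*, vol. 2013, Article ID 204948, 2013.

[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Studies in Computational Mathematics*, vol. 8, pp. 473–504, North-Holland, 2001.

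[4] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, 2010.

[5] B. Evens, P. Pas, P. Latafat, and P. Patrinos, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv:2305.03605.

[6] J. H. Alcantara, M. N. Dao, and A. Takeda, "A splitting framework for composite semimonotone inclusions," arXiv:2608.16609.

[7] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," arXiv:2402.05071.

[8] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022.

[9] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

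[10] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *Proceedings of AISTATS*, 2020.

[11] H. Shugart and J. M. Altschuler, "Min-max optimization is strictly easier than variational inequalities," arXiv:2511.03052.

[12] R. Pates, "The scaled relative graph of a linear operator," arXiv:2106.05650.

[13] H. Wielandt, "On eigenvalues of sums of normal matrices," *Pacific Journal of Mathematics*, vol. 5, pp. 633–638, 1955.

[14] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, pp. 547–578, 1998.

[15] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[16] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *Journal of the ACM*, vol. 71, 2024.

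[17] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[18] D. Gaier, *Lectures on Complex Approximation*, Birkhäuser, 1987.

[19] A. Greenbaum and L. Gurvits, "Max-min properties of matrix factor norms," *SIAM Journal on Scientific Computing*, vol. 15, pp. 348–358, 1994.
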